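\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Sgn}{Sign}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\bm{I}}
\newcommand{\K}{\bm{K}}
\newcommand{\X}{\bm{X}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\nv}{\bm{0}}
\newcommand{\av}{\bm{a}}
\newcommand{\bv}{\bm{b}}
\newcommand{\ev}{\bm{e}}
\newcommand{\gv}{\bm{g}}
\newcommand{\rv}{\bm{r}}
\newcommand{\sv}{\bm{s}}
\newcommand{\uv}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\wv}{\bm{w}}
\newcommand{\xv}{\bm{x}}
\newcommand{\yv}{\bm{y}}
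\newcommand{\zv}{\bm{z}}
\newcommand{\al}{\bm{\alpha}}
\newcommand{\be}{\bm{\beta}}
\newcommand{\xiv}{\bm{\xi}}
\newcommand{\epsv}{\bm{\varepsilon}}
\newcommand{\Dv}{\bm{\Delta}}
\newcommand{\asgf}{\hat{\bm{\alpha}}^{\mathrm{SGF}}}
\newcommand{\ainf}{\hat{\bm{\alpha}}^{\infty}}
\newcommand{\bsgf}{\hat{\bm{\beta}}^{\mathrm{SGF}}}
\newcommand{\binf}{\hat{\bm{\beta}}^{\infty}}

\title{Sign Gradient Flow and $\ell_\infty$ Regularization\\ beyond Diagonal Dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sign gradient descent with early stopping is a fast substitute for $\ell_\infty$ regularized regression. For infinitesimal step size, the two solution paths are known to be identical when the kernel matrix is diagonal or, more generally, diagonally dominant.

We compare the two paths for arbitrary kernel matrices. We bound their relative distance by a quantity that vanishes exactly when the paths agree for all responses. The bound is at most $\rho/\sqrt2$, where $\rho$ is the largest canonical correlation between two groups of observations, and this is optimal up to a constant factor. We also determine exactly which positions the two solutions can approach relative to each other: they fill a cardioid, already for the Gaussian kernel.

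Finally, we show that exact coincidence is typical far beyond diagonal dominance. For an $n\times p$ Gaussian design, the entire paths are identical with high probability once $n\geq(2+\delta)p\log p$, for any signal and any independent noise, whereas diagonal dominance needs $n$ of order $p^2$. The constant 2 is sharp, and the same threshold holds for kernel regression with Gaussian features.
\end{abstract}

\section{Introduction}
Stopping an optimization algorithm early often has much the same effect as adding a penalty, and a single run delivers all regularization strengths. Classical examples are forward stagewise regression and the lasso \citep{efron2004}, and gradient descent and ridge regression \citep{ali2019}. \citet{allerbo2023} added a third pair, sign gradient descent and $\ell_\infty$ regularization, and used it to obtain fast robust kernel regression. The method rests on Proposition 5.1 of that paper, according to which sign gradient flow, SGF, at time $t$ equals the solution with $\ell_\infty$ constraint $t$, provided that the kernel matrix (or $\X^\top\X$, in linear regression) is diagonal. For other matrices, the paths are argued to be similar by continuity, but no bound is given.

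Two other lines of work say more. The first concerns exact equality. \citet{burger2016} proved that the gradient flow of $\uv\mapsto\|\bm{A}\uv\|_1$ equals its proximal path when $\bm{A}\bm{A}^\top$ is diagonally dominant, the condition also used in the boundary lemma of \citet{tibshirani2011}. After a change of variables, this extends Allerbo's result to diagonally dominant kernel matrices. Further conditions for equality, and examples where it fails, are given by \citet{kirisits2019} and \citet{bungert2021}.

The second line compares gradient methods to ridge penalization for general convex losses. \citet{suggala2018} require smoothness and strong convexity, neither of which holds here. \citet{wu2025} show that, for smooth convex losses, the distance between the two solutions is at most $1/\sqrt2$ times the norm of the gradient descent iterate, and that the ratio of their norms lies between $0.585$ and $3.415$. Their argument uses an inequality that is studied systematically by \citet{paik2025}, and it applies to non-smooth flows as well. For flows, the lower constant $0.585$ and the upper constant $3$ go back to the theory of non-linear semigroups \citep{brezis1975}. Sharp comparisons of objective values, rather than of solutions, were recently obtained by \citet{wei2026}. Bounds of this universal kind cover every kernel, but they do not improve when the correlations are weak.

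In this paper, we prove a bound that has the diagonally dominant case and the constant $1/\sqrt2$ as its two extremes, and we then go further at each extreme. Section \ref{sec:rev} reviews the two estimators, Section \ref{sec:all} compares them for arbitrary kernel matrices, and Section \ref{sec:gauss} treats Gaussian data.

We make the following contributions.
\begin{itemize}
\item We bound the distance between the two paths for every kernel matrix, response and time. The bound has no explicit dependence on the sample size, and its order in the correlations is optimal (Proposition \ref{thm:main}).
\item We find the exact worst-case region for the SGF solution relative to the regularized one. In particular, the optimal range for the ratio of their norms is $[\sqrt{2/3},3]$ (Propositions \ref{thm:card} and \ref{thm:sharp}).
\item We find the sharp threshold above which the two paths are identical for Gaussian data, in both linear and kernel regression (Proposition \ref{thm:gauss}).
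\end{itemize}
The proofs are collected in Appendix \ref{sec:proofs}.

\section{Review of Sign Gradient Flow and \texorpdfstring{$\ell_\infty$}{linf} Regularization}
\label{sec:rev}
Let $\K=\Ph\Ph^\top\in\R^{n\times n}$, with $\Ph\in\R^{n\times q}$, be a positive semi-definite kernel matrix, let $\yv\in\R^n$, and write $\|\al\|_{\K}^2=\al^\top\K\al$. We use the objective
$$Q(\al)=\tfrac12\al^\top\K\al-\yv^\top\al.$$
It differs by a constant from the objective $\frac12\|\yv-\K\al\|^2_{\K^{-1}}$ of \citet{allerbo2023}, but is defined for singular $\K$ too. As is usual for discontinuous differential equations, the sign of zero may be any number in $[-1,1]$:
$$\Sgn(\rv):=\{\vv\in[-1,1]^n:\ \vv^\top\rv=\|\rv\|_1\}.$$
The SGF solution, $\asgf(t)$, is a Lipschitz curve that satisfies
\begin{equation}
\label{eq:sgf}
\dot{\al}(t)\in\Sgn(\yv-\K\al(t))\text{ for almost every }t>0,\qquad\al(0)=\nv.
\end{equation}
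The regularized solution, $\ainf(t)$, minimizes $Q$ subject to $\|\al\|_\infty\leq t$. It is characterized by
\begin{equation}
\label{eq:kkt}
\al\in t\cdot\Sgn(\yv-\K\al).
\end{equation}
Linear regression is the special case where $(\K,\yv)$ is replaced by $(\X^\top\X,\X^\top\yv)$. We then write $\bsgf$ and $\binf$ for the two solutions.

In feature space, sign gradient descent is gradient descent on the absolute deviation loss $L(\be)=\|\yv-\Ph\be\|_1$ \citep[Proposition 5.2]{allerbo2023}. Indeed, $\partial L(\be)=-\Ph^\top\Sgn(\yv-\Ph\be)$, so $\uv:=\Ph^\top\asgf$ and $\wv:=\Ph^\top\ainf$ satisfy
\begin{equation}
\label{eq:feat}
-\dot{\uv}(t)\in\partial L(\uv(t)),\quad\uv(0)=\nv,\qquad\qquad
\wv(t)=\argmin_{\be\in\R^q}\ L(\be)+\frac1{2t}\|\be\|_2^2.
\end{equation}
For every convex $L:\R^q\to\R$, the flow in Equation \ref{eq:feat} has a unique Lipschitz solution, and $\frac{d}{dt}L(\uv)=-\|\dot{\uv}\|_2^2$ almost everywhere \citep[Chapter III]{brezis1973}. Integrating the shortest $\vv\in\Sgn(\yv-\Ph\uv)$ with $\Ph^\top\vv=\dot{\uv}$ gives a solution of Equation \ref{eq:sgf}. Thus, both estimators exist and are unique up to the null space of $\K$, which does not affect predictions.

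We measure differences by $\|\asgf-\ainf\|_{\K}=\|\uv-\wv\|_2$. In linear regression, this is the distance between the fitted values. In kernel regression, it is the distance between the fitted functions in the reproducing kernel Hilbert space. Hence, the two predictions at any point $\xv^*$, in or out of sample, differ by at most $\sqrt{k(\xv^*,\xv^*)}\cdot\|\asgf-\ainf\|_{\K}$.

\section{Comparisons for Arbitrary Kernel Matrices}
\label{sec:all}
In this section, we first bound the distance between the paths in terms of the correlations in $\K$. We then determine the worst case over all $\K$.

\subsection{A Bound in Terms of the Correlations}
The velocity of the flow turns out to lie in the set
$$\mathcal V(\K):=\{\vv\in[-1,1]^n:\ (\K\vv)_i=0\text{ whenever }|v_i|<1\},$$
and we define
$$\Lambda(\K):=\min\{\Lambda\geq1:\ \|\K\vv\|_1\leq\Lambda\cdot\vv^\top\K\vv\text{ for all }\vv\in\mathcal V(\K)\}.$$
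For positive definite $\K$ and $n\geq2$, we also use the largest canonical correlation between two groups of observations,
$$\rho(\K):=\max\left\{\frac{|\av^\top\K\bv|}{\|\av\|_{\K}\|\bv\|_{\K}}:\ \av,\bv\neq\nv\text{ have disjoint supports}\right\}.$$
Part \emph{(a)} of Proposition \ref{thm:main} is the bound itself. Part \emph{(b)} shows that it is zero in precisely the right cases. Part \emph{(c)} expresses it in familiar quantities, and part \emph{(d)} shows that its order cannot be improved.

\begin{prop}~
\label{thm:main}
\begin{itemize}
\item[(a)] For every positive semi-definite $\K$, $\Lambda(\K)$ is finite, and for all $\yv\in\R^n$ and $t\geq0$,
$$\|\asgf(t)-\ainf(t)\|_{\K}^2\leq\frac12\left(1-\frac1{\Lambda(\K)}\right)\cdot\|\asgf(t)\|_{\K}^2.$$
\item[(b)] The following are equivalent: $\Lambda(\K)=1$; the left-hand side above is zero for all $\yv$ and $t$; $\K$ is diagonally dominant, i.e.\ $K_{ii}\geq\sum_{j\neq i}|K_{ij}|$ for all $i$.
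\item[(c)] Let $\K$ be positive definite, let $\rho=\rho(\K)$, and let $\kappa$ be the condition number of $\bm{D}\K\bm{D}$ for any invertible diagonal $\bm{D}$. Then
$$\frac12\left(1-\frac1{\Lambda(\K)}\right)\leq\frac{1-\sqrt{1-\rho^2}}2\leq\min\left(\frac{\rho^2}2,\ \frac{(\sqrt\kappa-1)^2}{2(\kappa+1)}\right).$$
\item[(d)] For every $\rho\in(0,1)$, there are $\K$ and $\yv$ with $\rho(\K)=\rho$ and
$$\|\asgf(1)-\ainf(1)\|_{\K}=\frac\rho3\cdot\|\asgf(1)\|_{\K}>0.$$
\end{itemize}
\end{prop}

For diagonal $\K$, we have $\rho=0$, and we recover the coincidence in both parts of Proposition 5.1 of \citet{allerbo2023}. That diagonal dominance suffices in part \emph{(b)} is, for $\yv$ in the range of $\K$, the result of \citet{burger2016}. At the other extreme, the factor in part \emph{(a)} is, for every $\K$, strictly below the factor $1/2$ of \citet{wu2025}. In between, the worst relative distance at correlation $\rho$ lies in $[\rho/3,\rho/\sqrt2]$. For instance, $\kappa\leq2$ gives a factor below $0.029$, however large $n$ is and however extreme the outliers are.

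\begin{remark}
\label{rm:step}
Our results transfer to finite step sizes through a standard discretization estimate. If $\al_0=\nv$, $\al_{k+1}=\al_k+\eta\cdot\sgn(\yv-\K\al_k)$ and $t=k\eta$, then $\|\al_k-\asgf(t)\|_{\K}^2\leq2\eta t\sum_{i,j}|K_{ij}|$.
\end{remark}

\subsection{The Exact Worst Case}
Kernel matrices are often nearly singular, so it is also of interest to know exactly what can happen when nothing is assumed about $\K$. The bound of \citet{wu2025} is derived from the inequality
$$t\left(L(\uv)-L(\zv)\right)\leq\tfrac12\left(\|\zv\|_2^2-\|\uv-\zv\|_2^2\right).$$
In part \emph{(a)} of Proposition \ref{thm:card}, we lower the right-hand side by $\frac12(\|\zv\|_2-\|\uv-\zv\|_2)^2$ for flows. Part \emph{(b)} is the resulting comparison.

\begin{prop}~\\
\label{thm:card}
Let $L:\R^q\to\R$ be convex, let $t>0$, and let $\uv=\uv(t)$ and $\wv=\wv(t)$ be given by Equation \ref{eq:feat}.
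\begin{itemize}
\item[(a)] For every $\zv\in\R^q$, $\ t\left(L(\uv)-L(\zv)\right)\leq\|\uv-\zv\|_2\left(\|\zv\|_2-\|\uv-\zv\|_2\right)$.
\item[(b)] We have
\begin{equation}
\label{eq:card}
2\|\uv-\wv\|_2^2+\left(\|\wv\|_2-\|\uv-\wv\|_2\right)^2\leq\|\uv\|_2^2,
\end{equation}
and consequently $\sqrt{2/3}\cdot\|\wv\|_2\leq\|\uv\|_2\leq3\cdot\|\wv\|_2$.
\end{itemize}
\end{prop}

\begin{remark}
With $L(\be)=\|\yv-\Ph\be\|_1$, the proposition compares SGF to $\ell_\infty$ regularization. With $L(\be)=\|\yv-\Ph\be\|_\infty$, it compares kernel coordinate flow (forward stagewise regression) to the solution with constraint $\|\al\|_1\leq t$.
\end{remark}

Let $d=\|\uv-\wv\|_2/\|\wv\|_2$, and let $\theta$ be the angle between $\uv-\wv$ and $\wv$. Then Equation \ref{eq:card} reads
$$d\leq1+\cos\theta,$$
which describes a cardioid with its cusp at the regularized solution. According to Proposition \ref{thm:sharp}, no smaller closed region will do.

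\begin{prop}~\\
\label{thm:sharp}
For every $\theta\in[0,\pi]$ and $d\in[0,1+\cos\theta]$, there is a sequence of problems $(\K,\yv)$ for which $\uv=\Ph^\top\asgf(1)$ and $\wv=\Ph^\top\ainf(1)$ satisfy
$$\frac{\|\uv-\wv\|_2}{\|\wv\|_2}\to d,\qquad\frac{\wv^\top(\uv-\wv)}{\|\wv\|_2^2}\to d\cos\theta.$$
The matrices can be chosen in either of the following ways.
\begin{itemize}
\item[(a)] They are positive definite with unit diagonal, and $\max_{i\neq j}|K_{ij}|\to0$.
\item[(b)] They are Gaussian kernel matrices, with any given bandwidth, of distinct points in $\R^2$.
\end{itemize}
\end{prop}

The points $(d,\cos\theta)=(1/3,-2/3)$ and $(2,1)$ show that the constants $\sqrt{2/3}\approx0.816$ and $3$ are optimal. The point $(1,0)$ shows that the bound $(1-\sqrt{1-\rho^2})/2$ has the correct limit, $1/2$, as $\rho\to1$.

\begin{remark}
By part (a), small pairwise correlations do not by themselves make the paths similar, so the continuity argument of \citet{allerbo2023} is not uniform in $n$. By Proposition \ref{thm:main}, it becomes uniform when correlations are measured between groups.
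\end{remark}

\section{Exact Coincidence for Gaussian Data}
\label{sec:gauss}
Diagonal dominance is necessary only if the paths are to agree for \emph{every} response, and it is a demanding condition. If $\X\in\R^{n\times p}$ has independent standard normal entries, a diagonal element of $\X^\top\X$ is about $n$, while the other elements in its row have absolute sum about $p\sqrt{2n/\pi}$. The condition thus fails with high probability when $n=o(p^2)$.

In Proposition \ref{thm:gauss}, we show that far fewer observations suffice when the response follows a regression model. Parts \emph{(a)} and \emph{(b)} correspond to the linear and kernel parts of Proposition 5.1 of \citet{allerbo2023}, and part \emph{(c)} shows that the threshold is sharp.

\begin{prop}~\\
\label{thm:gauss}
For every $\delta\in(0,1)$, there is a constant $C_\delta$ such that the following holds.
\begin{itemize}
\item[(a)] Let $\X\in\R^{n\times p}$ have independent $\N(0,1)$ entries, and let $\yv=\X\be_0+\epsv$, where $\be_0$ is fixed and $\epsv$ is any random vector independent of $\X$. If $n\geq(2+\delta)p\log p$, then
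$$\Pp\left(\bsgf(t)=\binf(t)\text{ for all }t\geq0\right)\geq1-C_\delta\,p^{-\delta/4}.$$
\item[(b)] Let $\K=\Ph\Ph^\top$, where $\Ph\in\R^{n\times q}$ has independent $\N(0,1)$ entries, and let $\yv=\K\al_0+\Ph\be_0+\epsv$, where $\al_0$ and $\be_0$ are fixed and $\epsv\sim\N(\nv,\sigma_\varepsilon^2\I)$, $\sigma_\varepsilon\geq0$, is independent of $\Ph$. If $q\geq(2+\delta)n\log n$, then
$$\Pp\left(\asgf(t)=\ainf(t)\text{ for all }t\geq0\right)\geq1-C_\delta\,n^{-\delta/4}.$$
\item[(c)] If $2p\leq n\leq(2-\delta)p\log p$ and $\epsv\sim\N(\nv,\sigma_\varepsilon^2\I)$ for a fixed $\sigma_\varepsilon\geq0$, there are $\be_0\in\{0,1\}^p$ for which the probability in part (a) tends to zero as $p\to\infty$. If $2n\leq q\leq(2-\delta)n\log n$, there are $\al_0\in\{0,1\}^n$ for which the probability in part (b), with $\yv=\K\al_0$, tends to zero as $n\to\infty$.
\end{itemize}
\end{prop}

\begin{remark}
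Part (a) asks for no moments of the noise and no independence among its elements, so it allows heavy tails and gross outliers.
\end{remark}

The proof frees one coordinate at a time and uses the classical independence between Gaussian regression coefficients and residuals. The main difficulty is to control the number of linear pieces of the resulting paths, since regularization paths can have exponentially many \citep{mairal2012}. We handle this by a recursion over the dimension, which shows that the expected number of pieces is $O(p)$ on a high-probability event.

\section{Conclusions}
We extended the connection between sign gradient flow and $\ell_\infty$ regularization from diagonal to arbitrary kernel matrices. The relative distance between the paths is at most of the order of the canonical correlation, the worst case is described exactly by a cardioid, and for Gaussian designs the paths are identical above the threshold $n=2p\log p$.

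Two questions are left open. For a fixed $\rho\in(0,1)$, we located the worst relative distance only within a factor of $3/\sqrt2$. Furthermore, the threshold in Proposition \ref{thm:gauss} is proved only for isotropic Gaussian features.

\appendix
\section{Proofs}
\label{sec:proofs}
We write $x_+=\max(x,0)$. Statements about derivatives of Lipschitz functions hold almost everywhere.

\begin{proof}[Proof of Proposition \ref{thm:main}]~\\
For part \emph{(a)}, note that each $\vv\in\mathcal V(\K)$ minimizes $\|\Ph^\top\vv\|_2$ among all vectors that agree with it on the coordinates where $|v_i|=1$. These coordinates and their signs therefore determine $\Ph^\top\vv$, which thus takes finitely many values. Since $\vv^\top\K\vv=0$ implies $\K\vv=\nv$, $\Lambda:=\Lambda(\K)$ is finite.

Let $\al=\asgf$ and $\rv=\yv-\K\al$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, and $|\dot\alpha_i|<1$ implies $r_i=0$. Hence
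\begin{equation}
\label{eq:vel}
\dot{\al}\in\mathcal V(\K)\qquad\text{and}\qquad\frac{d}{ds}|r_i|=\dot\alpha_i\dot r_i=-\dot\alpha_i(\K\dot{\al})_i.
\end{equation}
We study the duality gap $G(t):=t\|\rv(t)\|_1-\al(t)^\top\rv(t)$ in three steps.

First, as usual, the gap bounds the distance. Let $\Dv=\ainf(t)-\al(t)$ and $\rv^\infty=\yv-\K\ainf(t)$. By Equation \ref{eq:kkt} and $\|\al(t)\|_\infty\leq t$, we have $\Dv^\top\rv^\infty\geq0$, so
\begin{equation}
\label{eq:gap1}
\|\Dv\|_{\K}^2=\Dv^\top(\rv(t)-\rv^\infty)\leq\Dv^\top\rv(t)\leq G(t).
\end{equation}

Second, by Equation \ref{eq:vel} and $\dot{\al}^\top\rv=\|\rv\|_1$, we have $\dot G(s)=\al^\top\K\dot{\al}-s\|\dot{\al}\|_{\K}^2$. Thus
\begin{equation}
\label{eq:gap2}
G(t)=\frac12\|\al(t)\|_{\K}^2-\int_0^ts\|\dot{\al}(s)\|_{\K}^2\,ds.
\end{equation}

Third, write $G(t)=\sum_iG_i$, where $G_i=|r_i(t)|\cdot(t-\sgn(r_i(t))\alpha_i(t))$. If $r_i(t)=0$, or if $r_i$ has no zero in $[0,t]$, then $G_i=0$. Otherwise, let $\tau<t$ be the last zero of $r_i$. On $(\tau,t)$, we have $\dot\alpha_i=\sgn(r_i(t))$, and since $|\alpha_i(\tau)|\leq\tau$,
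$$G_i\leq2\tau|r_i(t)|=2\tau\int_\tau^t\frac{d}{ds}|r_i|\,ds\leq2\int_0^ts\left(-\dot\alpha_i(\K\dot{\al})_i\right)_+ds.$$
For $\vv\in\mathcal V(\K)$, we have $|v_i(\K\vv)_i|=|(\K\vv)_i|$, and therefore
$$2\sum_i\left(-v_i(\K\vv)_i\right)_+=\|\K\vv\|_1-\vv^\top\K\vv\leq(\Lambda-1)\|\vv\|_{\K}^2.$$
Summing over $i$ and using Equation \ref{eq:gap2}, we obtain $G(t)\leq(\Lambda-1)\left(\frac12\|\al(t)\|_{\K}^2-G(t)\right)$. Solving for $G(t)$ and using Equation \ref{eq:gap1} proves part \emph{(a)}.

\medskip
For part \emph{(b)}, if $\K$ is diagonally dominant, then $v_i(\K\vv)_i\geq0$ for all $\vv\in\mathcal V(\K)$ and all $i$, so $\Lambda=1$. If $\Lambda=1$, the paths agree by part \emph{(a)}.

It remains to show that the paths can differ when $R:=\sum_{j\neq i}|K_{ij}|>K_{ii}$ for some $i$. Here $K_{ii}>0$, because $\K$ is positive semi-definite and row $i$ is non-zero. For $j\neq i$, choose $s_j\in\{-1,1\}$ with $s_jK_{ij}=|K_{ij}|$, and let $y_j=Ms_j$, where $M>\max_j\sum_l|K_{jl}|$. Let $y_i=R-K_{ii}$. For $t\leq1$ and $j\neq i$, residual $j$ has sign $s_j$, so both solutions have $\alpha_j=ts_j$.

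Along the flow, $r_i(t)=y_i-(R+K_{ii})t$ until the time $\tau=(R-K_{ii})/(R+K_{ii})$. Since $\dot r_i\leq K_{ii}-R<0$, the residual is negative on $(\tau,1]$, and thus $\hat\alpha^{\mathrm{SGF}}_i(1)=2\tau-1$. For the regularized solution at $t=1$, we have $r_i=-K_{ii}(1+\alpha_i)$, so Equation \ref{eq:kkt} forces $\hat\alpha_i^\infty(1)=-1$. The distance is $2\tau\sqrt{K_{ii}}>0$.

\medskip
For part \emph{(c)}, split $\vv\in\mathcal V(\K)$ as $\av+\bv$, where $\bv$ holds the coordinates with $v_i(\K\vv)_i<0$ and $\av$ holds the others. With $A=\|\av\|_{\K}$ and $B=\|\bv\|_{\K}$,
$$\|\K\vv\|_1=(\av-\bv)^\top\K(\av+\bv)=A^2-B^2,\qquad\vv^\top\K\vv\geq A^2+B^2-2\rho AB\geq0.$$
The identity
$$(A^2+B^2-2\rho AB)^2-(1-\rho^2)(A^2-B^2)^2=\left(\rho(A^2+B^2)-2AB\right)^2$$
now gives $1/\Lambda\geq\sqrt{1-\rho^2}\geq1-\rho^2$. By Wielandt's inequality \citep[Section 7.4]{horn2013}, $|\av^\top\bm{M}\bv|\leq\frac{\kappa-1}{\kappa+1}\|\av\|_{\bm{M}}\|\bv\|_{\bm{M}}$ whenever $\av^\top\bv=0$ and $\bm{M}$ is positive definite with condition number $\kappa$. Hence $\rho=\rho(\bm{D}\K\bm{D})\leq\frac{\kappa-1}{\kappa+1}$, so $\sqrt{1-\rho^2}\geq2\sqrt\kappa/(\kappa+1)$, which gives the last bound.

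\medskip
For part \emph{(d)}, apply the construction from part \emph{(b)} with $i=2$ to
$$\K=\begin{bmatrix}9/\rho^2&3\\3&1\end{bmatrix}.$$
Then $\rho(\K)=\rho$, $\tau=1/2$, $\asgf(1)=(1,0)^\top$ and $\ainf(1)=(1,-1)^\top$. The distance is $1$, and $\|\asgf(1)\|_{\K}=3/\rho$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rm:step}]~\\
Let $\zv(s)$ interpolate linearly between the points $\zv(j\eta)=\Ph^\top\al_j$. Both $\zv$ and $\uv$ have speed at most $C$, where $C^2=\sum_{i,j}|K_{ij}|$. For $j\eta<s<(j+1)\eta$, we have $-\dot{\zv}(s)\in\partial L(\zv(j\eta))$. By monotonicity of $\partial L$,
$$\frac{d}{ds}\frac12\|\zv-\uv\|_2^2\leq(\dot{\zv}-\dot{\uv})^\top(\zv(s)-\zv(j\eta))\leq2C^2(s-j\eta).$$
Integrating over $k$ steps gives $\|\zv(t)-\uv(t)\|_2^2\leq2C^2\eta^2k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:card}]~\\
For part \emph{(a)}, consider the Lipschitz functions $R(s)=\|\uv(s)-\zv\|_2$ and $H(s)=L(\zv)-L(\uv(s))$ on $[0,t]$. They satisfy
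$$R\dot R=\dot{\uv}^\top(\uv-\zv)\leq H,\qquad\dot H=\|\dot{\uv}\|_2^2\geq\dot R^2.$$
Let $c=(R(t)-R(0))/t$ and $D=H-cR$. The claim is that $D(t)\geq0$, so suppose that $D(t)<0$. Wherever $D<0$, we have $R\dot R<cR$, and hence $\dot R<c$. Moreover, on all of $[0,t]$,
$$\dot D\geq\dot R(\dot R-c).$$

Assume first that $c\leq0$, and let $(s_0,t]$ be the largest interval of this form in $[0,t]$ on which $D<0$. There, $\dot R<c\leq0$, so $\dot D\geq0$. Thus $D(s_0)\leq D(t)<0$, which forces $s_0=0$. Then $\dot R<c$ on $(0,t)$, which contradicts the definition of $c$.

Assume next that $c>0$, and let $\psi(s)=R(s)-cs$. Since $\psi(0)=\psi(t)$, the minimum of $\psi$ over $[0,t]$ is attained at some $s_0<t$. We have $\dot D\geq\dot\psi^2+c\dot\psi\geq c\dot\psi$, so
$$D(s_0)\leq D(t)-c\left(\psi(t)-\psi(s_0)\right)<0.$$
By continuity, $D<0$ on an interval to the right of $s_0$. There, $\dot\psi<0$, which contradicts the choice of $s_0$.

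\medskip
For part \emph{(b)}, since $-\wv/t\in\partial L(\wv)$, we have $t(L(\uv)-L(\wv))\geq-\wv^\top(\uv-\wv)$. Combined with part \emph{(a)} for $\zv=\wv$, this gives
$$\|\uv-\wv\|_2^2\leq\|\wv\|_2\|\uv-\wv\|_2+\wv^\top(\uv-\wv).$$
Thus $\|\uv-\wv\|_2\leq2\|\wv\|_2$, and so $\|\uv\|_2\leq3\|\wv\|_2$. Substituting $2\wv^\top(\uv-\wv)=\|\uv\|_2^2-\|\wv\|_2^2-\|\uv-\wv\|_2^2$ yields Equation \ref{eq:card}. The lower bound follows from $\min_x\left(2x^2+(\|\wv\|_2-x)^2\right)=\frac23\|\wv\|_2^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:sharp}]~\\
By a diagonal argument, we may assume that $0<\theta<\pi$ and $0<d<1+\cos\theta$.

\medskip
\emph{Step 1: A convex loss in the plane.} The flow will first turn quickly around $\wv$ and then move radially. The turn is made by many small projections, a familiar device from the study of alternating projections.

Let $\ev(\varphi)=(\cos\varphi,\sin\varphi)^\top$ and $\ev=\ev(0)$. For an integer $N\geq2$, let $h=(\pi-\theta)/N$, $\theta_k=\pi-kh$ and $c_k=\cos^kh$. Since $c_N\to1$ as $N\to\infty$, we may assume that $c_N>1-d$. For $M>N$, define
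$$\av_k=M^{N+1-k}\ev(\theta_k+\pi/2)\quad(1\leq k\leq N),\qquad\av_{N+1}=\ev+(1-d)\ev(\theta),$$
$$L(\be)=-\ev^\top\be+\sum_{k=1}^{N+1}\left(\av_k^\top(\be-\ev)\right)_+.$$
Since $-\ev\in\partial L(\ev)$, we have $\wv(1)=\ev$.

We compare $\uv(s)$ to a curve $\ev+\zv(s)$ with $\zv(0)=-\ev$. If $\gv(s)\in\partial L(\ev+\zv(s))$, monotonicity of $\partial L$ gives
\begin{equation}
\label{eq:pert}
\|\uv(1)-\ev-\zv(1)\|_2\leq\int_0^1\|\dot{\zv}+\gv\|_2\,ds.
\end{equation}
In phase $k=1,\dots,N$, let $\zv$ move with velocity $-\av_k$ from $c_{k-1}\ev(\theta_{k-1})$ to $c_k\ev(\theta_k)$. This takes the time $c_{k-1}\sin h/\|\av_k\|_2\leq M^{-(N+1-k)}$. The polar angle of $\zv$ stays in $[\theta_k,\theta_{k-1}]$, so $\av_k^\top\zv\geq0$, and $\av_j^\top\zv\leq0$ for $j<k$. We can thus take $\gv=-\ev+\av_k+\sum_{j>k}\lambda_j\av_j$ with $\lambda_j\in[0,1]$. Then $\|\dot{\zv}+\gv\|_2\leq(N+3)M^{N-k}$, and the phase contributes at most $(N+3)/M$ to Equation \ref{eq:pert}.

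These phases end at a time $T\leq N/M<1$. On $[T,1]$, let
$$\zv(s)=\left(c_N+(s-T)(d-1)\right)\ev(\theta),$$
which is a positive multiple of $\ev(\theta)$. We have $\av_j^\top\ev(\theta)\leq0$ for $j\leq N$, and $\av_{N+1}^\top\ev(\theta)=1+\cos\theta-d>0$. We can thus take $\gv=-\ev+\av_{N+1}=-\dot{\zv}$, which contributes nothing. Letting first $M\to\infty$ and then $N\to\infty$, we obtain $\uv(1)-\wv(1)\to d\cdot\ev(\theta)$.

\medskip
\emph{Step 2: An absolute deviation loss.} Since $x_+=(|x|+x)/2$, up to a constant $L(\be)$ equals $\frac12\sum_k|\av_k^\top\ev-\av_k^\top\be|+\bv^\top\be$ for some $\bv\in\R^2$. For large $C$, the open set $\{\be:C+\bv^\top\be>0\}$ contains $\ev$ and $\uv([0,1])$, and on this set $\bv^\top\be=|C+\bv^\top\be|-C$. Hence $\uv(1)$ and $\wv(1)$ are unchanged if $L$ is replaced by $\|\yv-\Ph\be\|_1$, where $\Ph$ has the rows $\av_k^\top/2$ and $-\bv^\top$, and $\yv$ has the elements $\av_k^\top\ev/2$ and $C$. Let $\K_0=\Ph\Ph^\top$.

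\medskip
\emph{Step 3: The two classes of matrices.} We use two facts. First, multiplying $\K$ and $\yv$ by the same positive number does not change the solutions. Second, for fixed $\yv$, the $\K$-inner products among $\asgf(1)$ and $\ainf(1)$ are continuous in $\K$.

To see the second fact, let $\K_l\to\K_0$ be positive semi-definite. Every subsequence has a further subsequence along which the regularized solutions converge, and along which the flows, being 1-Lipschitz in each coordinate, converge uniformly on $[0,1]$. If a limiting residual is non-zero at some time, the approximating residuals eventually have the same sign around that time. The limits therefore satisfy Equations \ref{eq:sgf} and \ref{eq:kkt} for $\K_0$, and uniqueness gives the claim.

For part \emph{(a)}, let $\bm{D}_l=\I-l^{-1/2}\diag(\K_0)$, let $\bm1\in\R^l$ be the vector of ones, and take
$$\K=\bm{D}_l\otimes\I_l+l^{-1/2}\K_0\otimes\bm1\bm1^\top$$
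with response $\sqrt l\,\yv\otimes\bm1$. For large $l$, this matrix is positive definite, with unit diagonal and off-diagonal elements of size $O(l^{-1/2})$. We have $\K(\al\otimes\bm1)=\sqrt l\,(\K_l\al)\otimes\bm1$, where $\K_l=\K_0+l^{-1/2}\bm{D}_l\to\K_0$. Each of the two solutions is thus $\al\otimes\bm1$, with $\al$ the corresponding solution for $(\K_l,\yv)$. All inner products are multiplied by $l^{3/2}$, so their ratios converge to those for $\K_0$.

For part \emph{(b)}, perturb the rows $\bm{\varphi}_i$ of $\Ph$ slightly, so that the vectors $\pm\bm{\varphi}_i$ are distinct. For bandwidth $\sigma$ and small $\omega>0$, the points $\pm\omega\sigma\bm{\varphi}_i$ have the Gaussian kernel matrix
$$\begin{bmatrix}\bm{A}&\bm{B}\\\bm{B}&\bm{A}\end{bmatrix},\qquad A_{ij}=e^{-\omega^2\|\bm{\varphi}_i-\bm{\varphi}_j\|_2^2/2},\quad B_{ij}=e^{-\omega^2\|\bm{\varphi}_i+\bm{\varphi}_j\|_2^2/2}.$$
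With response $2\omega^2(\yv,-\yv)$, each of the two solutions is $(\al,-\al)$, with $\al$ the corresponding solution for $((\bm{A}-\bm{B})/(2\omega^2),\yv)$. All inner products are multiplied by $4\omega^2$, and $(\bm{A}-\bm{B})/(2\omega^2)\to\Ph\Ph^\top$ as $\omega\to0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:gauss}, parts (a) and (b)]~\\
Fix $n\geq(2+\delta)p\log p$. By enlarging $C_\delta$, we may assume that $p$ is large in terms of $\delta$. For $0\leq m\leq p$, let $\mathcal P_m$ be the class of random problems with objective $\frac12\be^\top\K\be-\zv^\top\be$, where
$$\K=\X^\top\X,\qquad\zv=\X^\top(\X\av+\bv)+\xiv.$$
Here $\X\in\R^{(n-p+m)\times m}$ has independent $\N(0,1)$ entries, $\av$ and $\bv$ are arbitrary fixed vectors, and $\xiv\sim\N(\nv,\sigma^2\I)$, with any $\sigma\geq0$, is independent of $\X$. Conditionally on $\epsv$, part \emph{(a)} concerns a problem in $\mathcal P_p$ with $\sigma=0$. Part \emph{(b)} concerns one with $\X=\Ph^\top$, after renaming $(q,n)$ as $(n,p)$. It thus suffices to treat $\mathcal P_p$. Almost surely, $\K$ is invertible.

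\medskip
\emph{Step 1: Sign patterns.} Being the unique minimizer over a continuously varying box, $\binf(t)$ is continuous. For $t>0$, let
$$\sv(t)=\sgn(\zv-\K\binf(t))\in\{-1,0,1\}^m.$$
Consider a pattern $\sv$ with support $B$ and zero set $A$. The equations $\be_B=t\sv_B$ and $(\zv-\K\be)_A=\nv$ define an affine function of $t$, whose slope $\vv(\sv)$ is given by
$$\vv(\sv)_B=\sv_B,\qquad\vv(\sv)_A=-\K_{AA}^{-1}\K_{AB}\sv_B.$$
By Equation \ref{eq:kkt}, $\sv(t)=\sv$ if and only if this function satisfies $\|\be_A\|_\infty\leq t$ and $s_j(\zv-\K\be)_j>0$ for $j\in B$, in which case it equals $\binf(t)$. These are linear inequalities in $t$. Hence $(0,\infty)$ splits into at most $3^m$ intervals, possibly single points, each with its own pattern. Let $V$ be the sum of the Hamming distances between consecutive patterns. There are at most $V+1$ patterns.

\medskip
\emph{Step 2: Freeing one coordinate.} Fix $i$, drop the constraint on $\beta_i$, and eliminate this variable. With $\gv=\K_{-i,i}/K_{ii}$, the other coordinates follow the regularization path $\be'(t)$ of the reduced problem
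$$\K'=\K_{-i,-i}-K_{ii}\gv\gv^\top,\qquad\zv'=\zv_{-i}-z_i\gv,$$
and coordinate $i$ equals $h_i(t)=z_i/K_{ii}-\gv^\top\be'(t)$. Throughout this proof, primes refer to the reduced problem.

If $|h_i(t)|\leq t$, the relaxed minimizer is feasible, so $\hat\beta^\infty_i(t)=h_i(t)$ and $s_i(t)=0$. Conversely, if $s_i(t)=0$, then $\binf(t)$ satisfies the optimality conditions of the relaxed problem, so $|h_i(t)|\leq t$. If $h_i(t)>t$, then $\hat\beta^\infty_i(t)=t$, since otherwise a small step toward the relaxed minimizer would be feasible and would lower the objective. Hence $s_i(t)=1$. Likewise, $s_i(t)=-1$ if $h_i(t)<-t$.

Let $N_i$ be the number of patterns $\sv$ of the reduced path with $|\gv^\top\vv'(\sv)|>1$. We claim that
\begin{align}
&N_1=\dots=N_m=0\ \text{ implies that the two paths coincide},\label{eq:f1}\\
&V\leq m+2(N_1+\dots+N_m).\label{eq:f2}
\end{align}
For the first claim, consider the interior of an interval with constant pattern. If $s_i\neq0$, then $\hat\beta_i^\infty$ has slope $s_i$. If $s_i=0$, then $\hat\beta_i^\infty=h_i$, which has slope in $[-1,1]$. Thus $\binf$ solves Equation \ref{eq:sgf}.

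For the second claim, the set $Z=\{t>0:|h_i(t)|\leq t\}$ is a finite union of intervals, and $s_i$ is constant on each component of its complement. Each bounded component of $Z$ accounts for at most two changes of $s_i$, and an unbounded one for at most one. Just to the right of a bounded component, the slope of $h_i$ exceeds 1 in absolute value, so the reduced pattern there is counted by $N_i$. Different components give different patterns, because $|h_i(t)|-t$ is convex on any interval where $h_i$ is affine. Hence $s_i$ changes at most $1+2N_i$ times.

\medskip
\emph{Step 3: The law of the reduced problem.} Condition on $\xi_i$ and on column $i$ of $\X$, denoted by $\X_i$. Let the rows of $\bm{O}$ form an orthonormal basis of the orthogonal complement of $\X_i$. Then $\X':=\bm{O}\X_{-i}$ has independent $\N(0,1)$ entries, $\gv=\X_{-i}^\top\X_i/K_{ii}\sim\N(\nv,\I/K_{ii})$, and $\X'$, $\gv$ and $\xiv_{-i}$ are independent. Furthermore,
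$$\K'=\X'^\top\X',\qquad\zv'=\X'^\top(\X'\av_{-i}+\bm{O}\bv)+\xiv',\qquad\xiv':=\xiv_{-i}-\xi_i\gv\sim\N(\nv,\sigma'^2\I),$$
where $\sigma'^2=\sigma^2+\xi_i^2/K_{ii}$. Conditionally, the reduced problem thus belongs to $\mathcal P_{m-1}$.

Now condition also on $\X'$ and $\xiv'$, which fixes the reduced path. Then $\gv$ is Gaussian, with covariance at most $\I/K_{ii}$ and with mean $\bar{\gv}=-\xi_i\xiv'/(K_{ii}\sigma'^2)$, where $\bar{\gv}=\nv$ if $\sigma=0$.

\medskip
\emph{Step 4: Tail bounds.} Choose $\gamma=\gamma(\delta)\in(0,1/4)$ so small that
$$\frac{(2+\delta)(1-\gamma)(1-2\sqrt\gamma)^2}{2(1+2\gamma)^2}\geq1+\frac\delta4,\qquad\frac{1-\gamma}{36\gamma}\geq3.$$
Let $\mathcal G$ be the event that all eigenvalues of $\K$ lie in $[(1-\gamma)n,(1+\gamma)n]$. Since the inverse of $\K'$ is a principal submatrix of $\K^{-1}$, the event $\mathcal G$ implies the corresponding event $\mathcal G'$ for $\K'$. It therefore implies $\mathcal G_i:=\mathcal G'\cap\{K_{ii}\geq(1-\gamma)n\}$, which is determined by the conditioning. On $\mathcal G'$, off-diagonal blocks of $\K'$ have operator norm at most $\gamma n$, so for every pattern,
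\begin{equation}
\label{eq:slope}
\|\vv'(\sv)-\sv\|_2\leq2\gamma\sqrt p,\qquad\|\vv'(\sv)\|_2\leq(1+2\gamma)\sqrt p.
\end{equation}

Let $\mathcal T_i$ be the event that $|\xi_i|\leq3\sigma\sqrt{\log p}$ and $\|\xiv'\|_2\leq3\sigma'\sqrt p$. By Gaussian concentration, these two conditions fail with probability at most $2p^{-4}$ and $e^{-2p}$, respectively. On $\mathcal G_i\cap\mathcal T_i$, since $\sigma\leq\sigma'$ and $p$ is large,
$$|\bar{\gv}^\top\vv'(\sv)|\leq\frac{18p\sqrt{\log p}}{(1-\gamma)n}\leq\frac{18}{\sqrt{\log p}}\leq\sqrt\gamma.$$
Let $\tilde{\gv}=\gv-\bar{\gv}$, and recall that $\Pp(|\N(0,1)|>x)\leq2e^{-x^2/2}$. On $\mathcal G_i$, the choice of $\gamma$ gives the conditional bounds
\begin{align}
\Pp\left(|\tilde{\gv}^\top\xv|>1-2\sqrt\gamma\right)&\leq\pi_1:=2p^{-1-\delta/4}&&\text{if }\|\xv\|_2\leq(1+2\gamma)\sqrt p,\label{eq:t1}\\
\Pp\left(|\tilde{\gv}^\top\xv|>\sqrt\gamma\right)&\leq\pi_2:=2p^{-3}&&\text{if }\|\xv\|_2\leq6\gamma\sqrt p,\label{eq:t2}
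\end{align}
for any $\xv$ that is determined by the conditioning.

\medskip
\emph{Step 5: The expected number of patterns.} Let $\mu_m$ be the supremum of $\E((V+1)\mathbb{I}_{\mathcal G})$ over $\mathcal P_m$, with $\mu_0=1$. On $\mathcal G_i\cap\mathcal T_i$, each of the at most $V'+1$ reduced patterns is counted by $N_i$ with conditional probability at most $\pi_1$. If the first condition of $\mathcal T_i$ fails, we use $N_i\leq V'+1$, and if the second fails, we use $N_i\leq3^p$. By Step 3, $\E((V'+1)\mathbb{I}_{\mathcal G'}\mid\X_i,\xi_i)\leq\mu_{m-1}$, so
$$\E(N_i\mathbb{I}_{\mathcal G})\leq(\pi_1+2p^{-4})\mu_{m-1}+3^pe^{-2p}.$$
By Equation \ref{eq:f2}, for large $p$,
$$\mu_m\leq p+1+2p\left((\pi_1+2p^{-4})\mu_{m-1}+3^pe^{-2p}\right)\leq2p+\tfrac12\mu_{m-1}.$$
By induction, $\mu_m\leq4p$ for all $m\leq p$.

\medskip
\emph{Step 6: Covering the reduced path.} Let $m=p$. Mark the first pattern of the reduced path, and mark a later pattern whenever the Hamming distances accumulated since the previous mark exceed $\gamma^2p$. There are at most $1+V'/(\gamma^2p)$ marks. Each pattern $\sv$ differs in at most $\gamma^2p$ coordinates from the last marked pattern $\bar{\sv}$ at or before it. Thus $\|\sv-\bar{\sv}\|_2\leq2\gamma\sqrt p$, and Equation \ref{eq:slope} gives $\|\vv'(\sv)-\vv'(\bar{\sv})\|_2\leq6\gamma\sqrt p$.

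On $\mathcal G_i\cap\mathcal T_i$, $N_i>0$ requires that $|\tilde{\gv}^\top\vv'(\bar{\sv})|>1-2\sqrt\gamma$ for some marked pattern, or that $|\tilde{\gv}^\top(\vv'(\sv)-\vv'(\bar{\sv}))|>\sqrt\gamma$ for some pattern. By Equations \ref{eq:t1} and \ref{eq:t2} and Step 5,
$$\Pp(\mathcal G\cap\{N_i>0\})\leq2p^{-4}+e^{-2p}+(1+4/\gamma^2)\pi_1+4p\pi_2=O(p^{-1-\delta/4}).$$

Finally, for $k\leq n$, all singular values of an $n\times k$ matrix with independent $\N(0,1)$ entries lie within $\sqrt k+x$ of $\sqrt n$, with probability at least $1-2e^{-x^2/2}$ \citep[Theorem II.13]{davidson2001}. Since $p/n\leq1/(2\log p)$, this gives $\Pp(\mathcal G^c)\leq2e^{-cn}$ for some $c=c(\delta)>0$. Summing over $i$ and using Equation \ref{eq:f1} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{thm:gauss}, part (c)]~\\
The second statement is the first with $\X=\Ph^\top$ and $\sigma_\varepsilon=0$. For the first, let $J$ consist of $k=\lceil p/\log p\rceil$ coordinates, let $S$ consist of the others, and let $\be_0$ equal 0 on $J$ and 1 on $S$. Let $\K=\X^\top\X$, and let $\bv$ be the least squares estimate. Given $\X$, we have $\bv-\be_0\sim\N(\nv,\sigma_\varepsilon^2\K^{-1})$. Fix $\gamma\in(0,1/2)$. By the singular value bound above, with probability tending to one, $\K\succeq(n/25)\I$, and
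\begin{equation}
\label{eq:low}
\|\bv-\be_0\|_\infty\leq\gamma/4,\qquad\K_{JJ}\preceq(1+\gamma)n\I.
\end{equation}

Let $\tilde{\be}$ minimize $\|\yv-\X\be\|_2$ subject only to $\|\be_S\|_\infty\leq3/4$, and let $\Dv=\tilde{\be}_S-\bv_S$. Let $\bm{P}$ be the projection onto the orthogonal complement of the columns of $\X_J$. Eliminating $\be_J$ shows that $\Dv$ is a function of $(\X_J,\bm{P}\X_S,\epsv)$, and that
$$\tilde{\be}_J-\bv_J=-\K_{JJ}^{-1}\X_J^\top\X_S\Dv.$$
Given $(\X_J,\bm{P}\X_S,\epsv)$, the columns of $\X_J^\top\X_S$ are independent $\N(\nv,\K_{JJ})$ vectors. Hence, conditionally,
$$\tilde{\be}_J-\bv_J\sim\N\left(\nv,\|\Dv\|_2^2\K_{JJ}^{-1}\right).$$

Suppose that Equation \ref{eq:low} holds and that the paths coincide. Then $\binf$ is 1-Lipschitz in the $\ell_\infty$ norm, and it equals $\bv$ at $t=\|\bv\|_\infty\in[1-\gamma/4,1+\gamma/4]$. Thus $\|\binf(3/4)-\bv\|_\infty\leq(1+\gamma)/4$. In particular, the constraints on $J$ are inactive at $t=3/4$, so $\binf(3/4)=\tilde{\be}$. We conclude that
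$$\|\tilde{\be}_J-\bv_J\|_\infty\leq\frac{1+\gamma}4,\qquad\|\Dv\|_2^2\K_{JJ}^{-1}\succeq\frac{(p-k)(1-\gamma)^2}{16(1+\gamma)n}\I,$$
where the second inequality uses $|\Delta_j|\geq(1-\gamma)/4$ for $j\in S$.

The second event is determined by the conditioning. Enlarging the covariance of a centered Gaussian vector cannot increase the probability of a symmetric convex set \citep{anderson1955}. Hence, the probability that both events occur is at most
$$\Pp(|\N(0,1)|\leq x)^k,\qquad x^2=\frac{(1+\gamma)^3n}{(1-\gamma)^2(p-k)}.$$
For small $\gamma$ and large $p$, we have $x^2\leq(2-\delta/2)\log p$, so $\Pp(|\N(0,1)|>x)\geq p^{-1+\delta/4-o(1)}$. The bound is thus at most $\exp(-p^{\delta/4-o(1)})$, which tends to zero.
\end{proof}

\end{document}
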